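# How Many Token Caps Does an LLM API Need? The Price of Reservation under Stochastic Token Consumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A metered LLM service starts a request only if its token cap fits in the remaining capacity. A long cap strands capacity near the end of the budget, and a short cap cuts off responses. Offering several caps reduces both losses. We ask how many are needed.

Consider $T$ i.i.d. requests with an arbitrary known output-length distribution and an arbitrary budget. We compare the best policy using $k$ caps with a system that reserves nothing. The worst-case revenue loss is

$$
\widetilde\Theta(T^{1/3})\quad\text{for }k=1,
\qquad
\Theta(\log^{(k)}T)\quad\text{for }k\ge2,
$$

where $\log^{(k)}$ is the $k$-fold iterated logarithm. A second cap thus lowers the loss from a power of $T$ to $\log\log T$. Constant loss takes $\log^*T+O(1)$ caps. These results assume no moment bound and no nondegeneracy.

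For joint pricing and admission with several segments and resources, we compare with the fluid optimum over all possible caps. If shadow prices are stable and charge for every product's tokens, $k$ fallback caps give regret $O(\log^{(k)}T)$, uniformly over length distributions. This rate is also tight.

## 1. Introduction

An LLM platform must commit to a response before knowing its length. Wong (2026) handles this with a reservation meter: every product has a token cap, and it may be offered only when the corresponding envelope fits. He observes that a shorter cap has option value, since it can remain feasible after a longer one stops fitting. His cap-substitution proposition shows that adding it cannot hurt, but does not measure the benefit.

The benefit matters because an envelope can be much larger than a typical response. If the cap could always equal the remaining capacity, the meter would cost at most one request. A catalog, however, contains only a few caps. We study the revenue lost through this restriction.

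Heavy tails might appear to require a long list of caps. In fact, when responses that hit a cap tend to run far beyond it, cutting off a few of them saves enough tokens to pay for the reserve. When they do not, the tail is exponential, and each cap can be logarithmic in the previous one. The main difficulty is that saved tokens need not be worth as much as reserved tokens. We show that their values are comparable whenever the argument needs them to be.

### 1.1 Contributions

**The price of reservation for every menu size.** Theorems 1 and 2 determine the worst-case loss up to constants for $k\ge2$, and up to a factor $\log^4T$ for $k=1$. The constants do not depend on $k$, the budget, or the length distribution.

**A self-financed reserve.** One of our policies uses its short cap at the start, when the long cap still fits. The tokens saved then cover the reservation at the end.

**Pricing without bounded consumption.** Theorem 3 extends constant-regret budget control to arbitrary output lengths under a hard meter. It also identifies how many caps this extension requires.

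### 1.2 What the paper does not claim

Distributions are known, so we prove no learning guarantee. We assume that a cap affects revenue only when it is hit. Some assumption of this kind is needed, since otherwise shorter caps might never sell. The benchmark of Theorem 1 does not itself optimize caps. That of Theorem 3 does, but this theorem needs nondegeneracy. Our constants are large and unoptimized, and we report no experiments.

## 2. Related Work

### 2.1 Revenue management and budget control

Kumar and Kleinberg (2022), building on Flajolet and Jaillet (2015), obtain constant regret against a nondegenerate fluid LP when distributions are known. Their resource changes lie in $[-1,1]$, and a non-null action requires a full unit of budget. This amounts to one bounded envelope. Theorem 3 uses their idea of steering the budget toward a target path. It removes boundedness, and Theorem 2 shows that no fixed number of envelopes then gives constant regret.

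Cheung, Simchi-Levi and Wang (2017) obtain iterated-logarithm regret for demand learning with few price changes. Our cap ladder has the same recursive form as their phase lengths, although nothing is learned here.

### 2.2 Stochastic knapsack and restarts

Stochastic knapsack models usually let a job start even if it may overflow (Dean, Goemans and Vondrák, 2008), sometimes with cancellation (Gupta et al., 2011). Luby, Sinclair and Zuckerman (1993) show how cutoffs speed up randomized computation.

Cayci, Eryilmaz and Srikant (2020) show that the best static cutoff is within a constant of optimal for a time budget. They assume moments of order above two and allow the last job to overflow. They also characterize useful cutoffs by a residual reward rate, a comparison we reuse in Appendix E. None of these models requires the cutoff to fit before the job starts.

### 2.3 LLM services

The meter and product structure come from Wong (2026), whose regret analysis normalizes all envelopes to at most one. Qin et al. (2026) study routing under a pathwise budget with a known maximum output length. We know of no earlier bound on reservation loss as a function of the number of caps.

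## 3. System Model

### 3.1 Requests, caps, and the meter

Requests $(R_t,L_t)\in[0,1]\times[0,\infty)$, $t=1,\dots,T$, are i.i.d. Here $R_t$ is revenue and $L_t$ is uncapped output length. The two may be dependent, and a non-purchase is $(0,0)$. Write $r=\mathbb ER>0$ and $\bar F(y)=\mathbb P(L>y)$. The initial capacity is $B>0$.

A menu is a finite set of caps in $[0,\infty)$, fixed in advance. Before seeing $(R_t,L_t)$, a policy either makes no offer or selects a menu cap $\ell$ no larger than its remaining capacity. It then consumes $L_t\wedge\ell$ and earns $R_t\mathbf 1\{L_t\le\ell\}$. Thus a truncated response is refunded.

Let $\log^{(1)}x=\max\{1,\log x\}$ and let $\log^{(k)}$ be its $k$-th iterate. Let $\log^*x$ be the least $k\ge1$ with $\log^{(k)}x=1$.

### 3.2 Feedback

The policy observes revenue, consumption, and whether the response was truncated. After a truncation it can draw a substitute outcome from the law of $(R,L)$ given $L>\ell$. After no offer it can draw an unconditional outcome.

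The completed sequence is i.i.d. with the original law, and it produces the same revenue and consumption. We may therefore design policies as if $L_t$ were revealed after each round. Put $S_t=L_1+\dots+L_t$.

### 3.3 Several segments and resources

In the network version, each request has an observed i.i.d. segment $x$. The platform picks a product $a$, which fixes a price and a model tier, together with a cap $\ell$. There are finitely many cells $(x,a)$, each with its own law of $(R,L)$.

A token of product $a$ uses the resource vector $w_a\in\mathbb R_+^m$, so the envelope is $\ell w_a$. Capacity is $Tb$, with $b>0$ componentwise.

## 4. Benchmarks and Shadow Prices

### 4.1 The reservation-free benchmark

Define

$$
n(y)=\sum_{t=0}^{T-1}\mathbb P(S_t\le y),
\qquad V=r\,n(B),
\qquad g(y)=n(B)-n(B-y).
$$

The value $V$ is earned by serving requests uncapped until the budget overflows, with payment even for the overflowing request. Setting the cap equal to the remaining capacity earns at least $V-1$. The quantity $g(y)$ is the expected number of requests that the benchmark starts with fewer than $y$ tokens left.

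The *price of reservation* $\Delta_k$ is $V$ minus the supremum of expected revenue over policies with at most $k$ caps.

### 4.2 The fluid benchmark

In the network version, $\mathrm{OPT}(b)$ is $T$ times the best expected one-round revenue of a randomized offer whose expected consumption is at most $b$. The offer may depend on the segment and may use any cap in $[0,\infty]$.

At a shadow price $\lambda\ge0$, the score of $(a,\ell)$ in segment $x$ is

$$
\mathbb E_{x,a}[R\mathbf 1\{L\le\ell\}]-\lambda^\top w_a\,\mathbb E_{x,a}[L\wedge\ell].
$$

No offer has score zero. A *rule* assigns a score-maximizing action to each segment. To account for slack resources, it also discards a fixed vector $0\le v\le2b$ with $\lambda^\top v=0$. Its *rate* is its expected consumption plus $v$.

**Assumption 1 (Stable shadow prices).** There are $\lambda\ge0$ and $\theta,\delta>0$ such that $\lambda^\top w_a\ge\theta$ for every product. Moreover, the rates of some finite set of rules have a convex hull containing the Euclidean ball of radius $\delta$ around $b$.

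The second condition is the usual nondegeneracy requirement that the same shadow price stay optimal near $b$. Only Theorem 3 uses this assumption.

## 5. Reservation Policies

### 5.1 The cap ladder

Given a list $(\ell_1,\dots,\ell_k)$, the ladder uses in round $t$ the first listed cap that is at most $B-S_{t-1}$. If there is none, it makes no offer. It passes the meter because actual consumption is at most $S_{t-1}$.

### 5.2 The savings policy

This policy has two caps $u,\ell$ and a target $s\ge0$.

1. Use cap $\ell$ until the saved tokens $\sum_i(L_i-\ell)^+$ reach $s+\ell$. If $\ell$ ceases to fit before then, stop selling.
2. Afterwards, use $u$ if $S_{t-1}\le B+s-u$. Otherwise use $\ell$ if $S_{t-1}\le B+s$. Otherwise make no offer.

In the second phase the remaining capacity is at least $B+s+\ell-S_{t-1}$, so every offer passes the meter.

## 6. Theoretical Analysis

### 6.1 Residual length and ladder loss

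**Lemma 1 (Residual length).** Let $Y\ge0$ and $M>0$ satisfy $\mathbb E(Y-y)^+\le M\,\mathbb P(Y>y)$ for all $y\ge0$. Then

$$
\mathbb P(Y\ge y)\le e^{1-y/M},
\qquad \mathbb E[Y\wedge M]\ge\tfrac12\mathbb EY.
$$

**Lemma 2 (Ladder loss).** Relative to $V$, the ladder loses at most

$$
T\bar F(\ell_1)+\sum_{i<k}g(\ell_i)\bar F(\ell_{i+1})+g(\ell_k).
$$

Lemma 1 is a standard fact about mean residual life. Both lemmas are proved in Appendix A.

### 6.2 The cost and value of saved tokens

Put $h=\log T$ and $t_0=\lfloor T/(256h)\rfloor$. Call an instance *regular* if $T$ exceeds a sufficiently large constant $T_0(r)$ and

$$
T\,\mathbb E[L\wedge B]\le32Bh. \tag{1}
$$

Appendix C reduces the problem to regular instances by shortening the horizon.

**Lemma 3 (Self-financed reserve).** In a regular instance, let $\alpha\ge0$ satisfy $T\,\mathbb P(L\ge\alpha)\ge h^4$.

(i) We have $\alpha\le B/2$. Also, $\sum_{t\le2t_0}(L_t\wedge\alpha)\le B/2$ with probability at least $1-T^{-3}$.

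(ii) Let $\alpha>0$, $\ell\le\alpha$, and $Z=(L-\ell)^+\wedge\alpha$. If $T\,\mathbb EZ\ge h^3(s+\alpha)$, the savings policy earns at least

$$
r\,n(B+s)-\min\{r,\bar F(\ell)\}\,[n(B+s)-n(B+s-u)]
-T\bar F(u)-\frac{(s+2\alpha)\bar F(\ell)}{\mathbb EZ}-1. \tag{2}
$$

The next lemma compares the value of tokens just above the budget with the value of tokens just below it.

**Lemma 4 (Flatness).** Let $T$ be sufficiently large. Suppose that $0<d\le\rho\le s$, $s\ge2D$, and $\mathbb P(L\le d)\ge1/2$. If

$$
t\,\mathbb P(2d\le L\le D)\ge h^3(s/d)^2,
$$

then

$$
\mathbb P(B<S_t\le B+s)\ge
\frac{sd}{8\rho D}\Big(\mathbb P(B-\rho<S_t\le B)-T^{-3}\Big).
$$

The proofs are in Appendix B. Lemma 4 holds because exchanging a few short requests for longer ones moves the total while barely changing its probability.

### 6.3 The price of reservation

**Theorem 1 (Upper bound).** There is a constant $C(r)$ such that, for every law with mean revenue $r$, every $B>0$, and every $T\ge2$,

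$$
\Delta_1\le C(r)\,T^{1/3}\log^4T,
\qquad
\Delta_k\le C(r)\log^{(k)}T\quad(k\ge2).
$$

For $k\ge2$, Appendix C establishes a dichotomy. Either two caps already have bounded loss, or reserved tokens are cheap enough for the ladder to work.

**Theorem 2 (Lower bound).** Let $R\equiv1$.

(i) If $B=T$ and $L-1$ is exponential with mean one, then $V\ge T/2$. For every $k\ge1$, every $k$-cap policy earns at most $T/2-\frac14\log^{(k)}T+1$.

(ii) For every large $T$, some two-point length distribution and budget give $\Delta_1\ge T^{1/3}/7$.

The proof, in Appendix D, covers all adaptive randomized policies.

**Corollary 1 (Caps needed for constant loss).** A menu of $\max\{2,\log^*T\}$ caps suffices for loss at most $C(r)$. Guaranteeing loss at most $\Delta$ on all instances with $r=1$ requires at least $\log^*T-\log^*(4\Delta+4)$ caps.

Indeed, Theorem 2(i) forces $\log^{(k)}T\le4\Delta+4$.

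### 6.4 Joint pricing and admission

**Theorem 3 (Fallback caps).** Suppose Assumption 1 holds, and let $k\ge1$. Adding at most $k$ caps to the finite caps used by its rules permits a metered policy with expected revenue at least

$$
\mathrm{OPT}(b)-C\log^{(k)}T.
$$

The added caps depend only on $T$, $k$, and $\theta$. The constant depends only on $m,b,\lambda,(w_a),\theta,\delta$. The rate cannot be improved for any $k$.

The proof is in Appendix E.

## 7. Structural Implications for LLM Product Design

### 7.1 The second cap matters most

With one cap, a platform must either protect all long responses or truncate all of them. With two, it can truncate just enough to finance protection for the rest. This accounts for the drop from $T^{1/3}$ to $\log\log T$.

### 7.2 Exponential tails are already the worst case

For $k\ge2$, a shifted exponential distribution attains the worst-case order. Heavier tails cannot increase that order, even if the mean is infinite, because they also increase the tokens saved per truncation.

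## 8. Conclusion

Reserving a full token cap before every request is inexpensive if the menu contains a few well-placed caps. One cap can lose a power of the horizon, two lose $O(\log\log T)$, and each further cap applies another logarithm. It remains open whether the same rates hold against the optimal reservation-free policy in degenerate networks.

## Appendix A. Proof of the Residual and Ladder Lemmas

**Lemma 1.** Let $\phi(y)=\mathbb E(Y-y)^+$. Then $\phi(0)\le M$, and $\phi'(y)=-\mathbb P(Y>y)\le-\phi(y)/M$ almost everywhere. Hence $\phi(y)\le\phi(0)e^{-y/M}$.

For $y\ge M$, the tail bound follows from $M\,\mathbb P(Y\ge y)\le\phi(y-M)$. For $y<M$ it is trivial. Finally, $\mathbb E[Y\wedge M]=\phi(0)-\phi(M)\ge(1-e^{-1})\mathbb EY$. ∎

**Lemma 2.** Consider the rounds with $S_{t-1}\le B$. Cap $\ell_{i+1}$ is used only if $S_{t-1}>B-\ell_i$, which happens in $g(\ell_i)$ such rounds in expectation. Each use loses at most $\bar F(\ell_{i+1})$ in conditional expectation. The first cap is used at most $T$ times, and at most $g(\ell_k)$ of these requests are refused in expectation. ∎

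## Appendix B. Proof of the Savings and Flatness Lemmas

We use the following Chernoff bounds. Let $X$ be a sum of independent variables in $[0,w]$ with mean $\nu$. For $\nu'\ge\nu$ and $0<\epsilon\le1$,

$$
\mathbb P(X\le\nu/2)\le e^{-\nu/(8w)},\quad
\mathbb P(X\ge2\nu')\le e^{-\nu'/(3w)},\quad
\mathbb P(|X-\nu|\ge\epsilon\nu)\le2e^{-\epsilon^2\nu/(3w)}.
$$

**Lemma 3(i).** By (1), $h^4(\alpha\wedge B)\le32Bh$, so $\alpha\le32B/h^3\le B/2$. The sum has mean at most $B/4$. It therefore exceeds $B/2$ with probability at most $e^{-h^3/384}\le T^{-3}$.

**Lemma 3(ii).** We have $t_0\mathbb EZ\ge h^2(s+\alpha)/512$. The savings thus reach $s+\ell$ by round $t_0$, except with probability $e^{-h^2/4096}\le T^{-3}$. By (i), cap $\ell$ fits throughout these rounds, except with probability $T^{-3}$. Ignoring the meter in the first phase consequently changes expected revenue by at most one.

With the meter ignored, let $\tau$ be the length of that phase. Apply Wald's identity at the first time the sum of the $Z$'s reaches $s+\ell$. This gives $\mathbb E\tau\le(s+2\alpha)/\mathbb EZ$.

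A round with cap $y$ earns at least $r-\min\{r,\bar F(y)\}$ in conditional expectation. Start from $r\,n(B+s)$ and subtract the losses. The first phase loses at most $\bar F(\ell)\mathbb E\tau$. Cap $u$ loses at most $T\bar F(u)$. The second phase falls back to $\ell$ in at most $n(B+s)-n(B+s-u)$ rounds in expectation. This proves (2). ∎

**Lemma 4.** Call a length *short* if it is at most $d$, and *medium* if it lies in $[2d,D]$. Condition on which of the first $t$ requests are of neither type, and on their lengths. Let $t'$ requests remain. Since $t\ge h^3$, we have $t'\ge t/4$ except with probability $e^{-h^3/16}$. Assume this inequality.

The number $J$ of medium requests is binomial, with success probability $p'\le1/2$ and mean

$$
\nu=t'p'\ge h^3(s/d)^2/4.
$$

Independently of $J$, draw $t'$ short and $t'$ medium lengths from their conditional laws, and condition on them too. Represent $S_t$ as $f(J)$, where $f(j)$ uses the first $j$ medium lengths and the last $t'-j$ short lengths. Every increment of $f$ lies in $[d,D]$.

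Let $\beta$ be the mass function of $J$. For $|j-\nu|\le2h\sqrt\nu$,

$$
\frac{\beta(j+1)}{\beta(j)}
=\frac{(t'-j)p'}{(j+1)(1-p')}
=1+O(h/\sqrt\nu).
$$

Across $\lceil2s/d\rceil\le h\sqrt\nu$ steps in this range, $\log\beta$ changes by $O(h^{-1/2})$. So $\beta$ changes by a factor of at most two. For large $T$ the whole range lies in $[0,t']$.

Define

$$
I_-=\{j:\ B-\rho<f(j)\le B,\ |j-\nu|\le h\sqrt\nu\},
\qquad I_+=\{j:\ B<f(j)\le B+s\}.
$$

We have $|I_-|\le2\rho/d$. If $I_-$ is nonempty, then $f$ passes $B+s$ within $\lceil 2s/d\rceil$ further steps, so $|I_+|\ge\lfloor s/D\rfloor\ge s/(2D)$. All indices in $I_-\cup I_+$ are within $2s/d$ of each other. Therefore

$$
\beta(I_+)\ge\frac{sd}{8\rho D}\,\beta(I_-).
$$

Take expectations. The events $t'<t/4$ and $|J-\nu|>h\sqrt\nu$ have total probability at most $e^{-h^3/16}+2e^{-h^2/3}\le T^{-3}$. ∎

## Appendix C. Proof of the Upper Bound

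Throughout, $c$ denotes a positive absolute constant.

### C.1 Reduction to regular instances

Let $T'$ be the least integer at least $T_0$ with $T'\,\mathbb E[L\wedge B]\ge16B\log T'$, or infinity if none exists. If $T'$ is finite, the Chernoff bound gives $\mathbb P(S_{T'}\le B)\le(T')^{-2}$. Splitting the requests into blocks of $T'$ gives

$$
\sum_{t\ge T'}\mathbb P(S_t\le B)\le T'\sum_{j\ge1}(T')^{-2j}\le1.
$$

Replacing $T$ by $\min\{T,T'\}$ thus lowers $V$ by at most one. If the new horizon is at most $T_0$, the loss is at most $T_0+1$. Otherwise, minimality of $T'$ gives (1). The claimed bounds are nondecreasing in $T$, so we may assume regularity.

### C.2 Quantiles and residual scales

Let $Q(p)=\min\{y\ge0:\bar F(y)\le p\}$. Then $\bar F(Q(p))\le p\le\mathbb P(L\ge Q(p))$.

Given $\alpha=Q(p)>0$, define

$$
\mu=\mathbb E[L\wedge\alpha],
\qquad
M=\sup_{0\le y<\alpha}\frac{\mathbb E(L\wedge\alpha-y)^+}{\bar F(y)}.
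$$

Choose $\ell_*<\alpha$ at which the ratio is at least $M/2$, and put $Z_*=(L-\ell_*)^+\wedge\alpha$. Lemma 1 applies to $L\wedge\alpha$. Together with the definitions, it gives

$$
M\le\alpha\le M\big(1+\log(1/p)\big),
\qquad \mathbb EZ_*\ge\tfrac12M\bar F(\ell_*),
\qquad p\le\bar F(\ell_*)\le2\mu/M. \tag{3}
$$

Once the walk $S_t$ enters $(B-y,B]$, it leaves by the time its later increments total $y$. Wald's identity for the increments $L\wedge y$, followed by Lemma 1, gives

$$
g(y)\le\frac{2y}{\mathbb E[L\wedge y]}\le\frac{4y}{\mu}
\qquad(y\ge M). \tag{4}
$$

### C.3 At least two caps

Put $U=Q(1/T)$. We consider four cases, each assuming that the earlier ones fail.

**Case 1: $g(U)>h^8$.** We show that two caps earn at least $V$.

Let $\alpha=Q(h^5/T)$. Define $S_t^\alpha$ and $n_\alpha$ using the lengths $L\wedge\alpha$. We first claim that two caps earn at least

$$
r\,n_\alpha(B+\alpha)-2h^5. \tag{5}
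$$

If $\alpha=0$, use cap zero throughout. Otherwise apply Lemma 3 to the lengths $L\wedge\alpha$, with $(u,\ell,s)=(\alpha,\ell_*,2\alpha)$. By (3), $\alpha\le2hM$ and $T\,\mathbb EZ_*\ge h^4\alpha/4$, so the hypothesis holds. Bound (2) is at least $r\,n_\alpha(B+\alpha)-16h-1$. Returning to the original lengths leaves consumption unchanged and loses at most $T\bar F(\alpha)\le h^5$. This proves (5).

Next, write

$$
n_\alpha(B+\alpha)-n(B)=\sum_{t<T}\mathbb P(G_t),
\qquad G_t=\{S_t>B,\ S_t^\alpha\le B+\alpha\}.
$$

Let $\pi_t=\mathbb P(B-U<S_t\le B)$. Mark requests independently, each with probability exactly $1/T$, in such a way that only lengths at least $U$ are marked.

Suppose $t<t_0$. If $S_t>B-U$ and one of the next $t_0$ requests is marked, then $S_{t+t_0}>B$. Lemma 3(i) therefore gives

$$
\mathbb P(G_{t+t_0})\ge\frac{t_0}{2T}\pi_t-T^{-3}.
$$

Suppose $t_0\le t\le T-2$, and let $K_t$ count the marks through round $t$. We have $\mathbb P(K_t>h)\le1/\lceil h\rceil!\le T^{-3}$. If $B-U<S_t\le B$ and request $t+1$ is marked, then $G_{t+1}$ occurs. Both $G_{t+1}$ and $K_{t+1}$ are symmetric in the first $t+1$ requests. Hence

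$$
\begin{aligned}
2h\,\mathbb P(G_{t+1})
&\ge\mathbb E\big[K_{t+1};\ G_{t+1},\ K_{t+1}\le h+1\big]\\
&=(t+1)\,\mathbb P(t+1\text{ is marked},\ G_{t+1},\ K_t\le h)\\
&\ge\frac{t_0}{T}\,(\pi_t-T^{-3}).
\end{aligned}
$$

Sum these bounds. Each $G_t$ is used at most twice, and $\pi_{T-1}\le1$. We obtain

$$
n_\alpha(B+\alpha)-n(B)\ge c\,g(U)/h^2\ge c\,h^6.
$$

So (5) exceeds $V$ when $T>T_0(r)$.

In the remaining cases, $g(U)\le h^8$. Reset $\alpha=Q(h^{-8})$, so that $g(U)\bar F(\alpha)\le1$.

**Case 2: $\mathbb P(L\ge2\alpha)\ge h^{-8}/2$.** If $\alpha=0$, the ladder $(U,0)$ loses at most two. Otherwise use Lemma 3 with $(u,\ell,s)=(U,\alpha,0)$. Here $\mathbb EZ\ge\alpha h^{-8}/2\ge\alpha\bar F(\alpha)/2$. The hypothesis holds, and (2) is at least $V-7$.

From now on, $\alpha>0$ and $\mathbb P(\alpha\le L<2\alpha)\ge h^{-8}/2$. Define $M,\mu,\ell_*$ for this $\alpha$, and put $\kappa=2048/r$.

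**Case 3: $g(\rho)>\kappa\rho/M$ for some $\rho\in[M,\alpha]$.** We again show that two caps earn at least $V$.

By (4), $\mu<4M/\kappa$. Markov's inequality and (3) then give $\bar F(M/2)\le1/2$ and $\bar F(\ell_*)\le r/2$. We also have

$$
\mathbb P(M\le L\le8M)\ge h^{-8}/2.
$$

For $\alpha\le4M$, this holds because $[\alpha,2\alpha)\subset[M,8M]$. For $\alpha>4M$, it follows from $\bar F(M)\ge h^{-8}$ and

$$
2M\bar F(3M)\le\mathbb E(L\wedge\alpha-M)^+\le M\bar F(M).
$$

Thus Lemma 4 applies to every $t\ge T^{1/3}$, with $d=M/2$, $D=8M$, and $s=h^9M$. Smaller $t$ contribute at most one to $g(\rho)$ in total. Indeed, $\rho\le B/2$ by Lemma 3(i), and $\mathbb P(S_t>B/2)\le64th/T$ by (1). Consequently,

$$
G:=n(B+s)-n(B)\ge\frac{s}{128\rho}\big(g(\rho)-2\big)\ge\frac{\kappa h^9}{256}=\frac{8h^9}{r}.
$$

Use the savings policy $(U,\ell_*,s)$. Lemma 3 applies because $T\,\mathbb EZ_*\ge Th^{-8}M/2$. The bracket in (2) is at most $G+g(U)$, and the fraction is at most $2(s+2\alpha)/M\le3h^9$. Revenue is therefore at least

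$$
V+\tfrac12rG-h^8-3h^9-2\ge V.
$$

**Case 4: $g(y)\le\kappa y/M$ for all $y\in[M,\alpha]$.** Use a ladder with $\ell_1=U$ and $\ell_i=My_i$ for $i\ge2$, where

$$
y_2=\alpha/M,\qquad y_{i+1}=1+2\log y_i. \tag{6}
$$

Stop at the first index $j$ with $j=k$ or $y_j\le10$.

Before stopping, $1\le y_{i+1}\le0.6\,y_i$, so $\sum_{2\le i<j}1/y_i\le1/4$. By (3), $y_2\le10\log^{(2)}T$. Induction gives $y_i\le10\log^{(i)}T$, and hence $y_j\le10\log^{(k)}T$.

Lemma 1 gives $\bar F(\ell_{i+1})\le y_i^{-2}$ for $2\le i<j$. By Lemma 2, the loss is at most

$$
2+\kappa\sum_{2\le i<j}\frac1{y_i}+\kappa y_j
\le2+\frac\kappa4+10\kappa\log^{(k)}T.
$$

This proves the theorem for $k\ge2$.

### C.4 One cap

Let $\alpha=Q(h^{10}/T)$. If $\alpha=0$, cap zero loses at most $h^{10}$. Otherwise replace $L$ by $L\wedge\alpha$. This can only raise $V$, and it overstates the revenue from caps at most $\alpha$ by no more than $h^{10}$.

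For the new lengths, cap $\alpha$ loses at most $\gamma=g(\alpha)$. We may thus assume $\gamma>h^4T^{1/3}$. Put $N=T\bar F(\ell_*)$. By (3) and (4),

$$
\alpha\le2hM,\qquad \mu/M\le8h/\gamma,\qquad h^{10}\le N\le16hT/\gamma.
$$

Take $d=M/8$, $D=\rho=\alpha$, and $s=M\sqrt N/h^3\ge2\alpha$. Markov's inequality gives $\mathbb P(L\le d)\ge1/2$. Also,

$$
\tfrac12M\bar F(\ell_*)\le\mathbb EZ_*\le\tfrac14M\bar F(\ell_*)+\alpha\,\mathbb P(L\ge M/4),
$$

so $\mathbb P(2d\le L\le D)\ge N/(8hT)$. For $t\ge t_0$, multiplying by $t$ gives at least $cN/h^2$. This exceeds $h^3(s/d)^2=64N/h^3$, so Lemma 4 applies. Earlier times contribute at most $T^{-2}$ to $\gamma$, by Lemma 3(i). Therefore

$$
n(B+s)-n(B)\ge\frac{c\sqrt N\,\gamma}{h^5}
\ge\frac{cN\gamma^{3/2}}{h^{11/2}\sqrt T}
\ge cN\sqrt h.
$$

Finally, $T\,\mathbb EZ_*\ge NM/2\ge h^3(s+\alpha)$. Lemma 3 with $u=\ell=\ell_*$ gives a one-cap policy earning at least $r\,n(B+s)-3N\ge V$. ∎

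## Appendix D. Proof of the Lower Bound

**Part (i).** The first time $\tau$ at which $S_t>T$ is at most $T$ almost surely. So $V=\mathbb E\tau\ge T/2$ by Wald's identity.

A cap $\ell\ge1$ has mean revenue $1-e^{1-\ell}$ and mean consumption $2-e^{1-\ell}$. A smaller cap earns nothing. In both cases, mean revenue is at most $\frac12(1-e^{-\ell})$ times mean consumption.

Fix a policy. Let $B_t$ be its capacity before round $t$, $A_t$ its cap, and $C_t$ its consumption, with $A_t=C_t=0$ for no offer. Let $\Delta$ be $T/2$ minus its expected revenue. Then

$$
2\Delta\ge\mathbb E\Big[B_{T+1}+\sum_te^{-A_t}C_t\Big]. \tag{7}
$$

We may assume the caps are $\ell_1\le\dots\le\ell_k\le T$. Set $\ell_0=0$ and $\ell_{k+1}=T$.

For $0\le i<k$, let $\sigma$ be the first round with $B_\sigma<\ell_{i+1}$, or $T+1$ if there is none. Every token left at $\sigma$ is either never used or used under a cap at most $\ell_i$. So (7) gives $2\Delta\ge e^{-\ell_i}\,\mathbb EB_\sigma$.

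Under any cap, $\mathbb E(C_t-y)^+\le2\,\mathbb P(C_t>y)$ for all $y\ge0$. Apply this conditionally with $y=B_t-\ell_{i+1}$ in each round before $\sigma$. The level $\ell_{i+1}$ is crossed at most once, so the expected undershoot is at most two. Thus $\mathbb EB_\sigma\ge\ell_{i+1}-2$, and

$$
\ell_{i+1}\le2+2\Delta e^{\ell_i}.
$$

For $i=k$, the same inequality follows directly from (7).

Put $x=2+2\Delta\ge2$ and $z_i=\ell_i+\log(2x)$. Then $z_1\le2x$ and $z_{i+1}\le2xe^{\ell_i}=e^{z_i}$. Since $z_{k+1}\ge T$, we obtain $\log^{(k)}T\le2x=4+4\Delta$.

**Part (ii).** Let $B=\lceil2T^{2/3}\rceil$, and let $L$ be Bernoulli with mean $p=B/T$. Then

$$
T-V=\sum_{t<T}\mathbb P(S_t>B)=\frac{\mathbb E(S_T-B-1)^+}{p}\le\frac{T}{\sqrt B}\le\frac B2.
$$

A cap below one earns at most $T-B$, and so loses at least $B/2$.

A cap of at least one can be offered only while consumption is at most $B-1$. The lengths of accepted requests are i.i.d., so revenue is at most $n(B-1)$. The loss is at least

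$$
\sum_{t<T}\mathbb P(S_t=B)=\frac{\mathbb P(S_T>B)}p\ge\frac{T}{3B}\ge\frac{T^{1/3}}7
$$

for large $T$, by the central limit theorem. ∎

## Appendix E. Proof of the Fallback-Cap Theorem

**Tails.** Suppose $(a,\ell)$ maximizes the score in some segment, and let $Y=L\wedge\ell$. Comparing with the cap $y<\ell$ gives

$$
\theta\,\mathbb E(Y-y)^+\le\mathbb E[R\mathbf 1\{y<L\le\ell\}]\le\mathbb P(Y>y).
$$

By Lemma 1, $\mathbb P(Y\ge y)\le e^{1-\theta y}$.

**A virtual run.** First ignore the meter. Let $W_t$ be consumption plus discards through round $t$, minus $tb$. By Assumption 1, in each round we can choose a rule satisfying

$$
W_{t-1}^\top(\text{rate}-b)\le-\delta\|W_{t-1}\|.
$$

The increments $\xi$ of $W$ have uniformly exponential conditional tails. For $W\ne0$,

$$
\|W+\xi\|\le\|W\|+\frac{2W^\top\xi+\|\xi\|^2}{2\|W\|}.
$$

So $\|W_t\|$ has drift at most $-\delta/2$ above a constant level.

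We use Theorem 2.3 of Hajek (1982) in the following form. Suppose an adapted process starts at zero, its absolute increments have uniformly exponential conditional tails, and its drift is uniformly negative above a fixed level. Then its upper tails are exponential uniformly in time, with constants depending only on those bounds. Hence

$$
\mathbb P(\|W_t\|\ge y)\le C_1e^{-c_1y}\quad\text{for all }t. \tag{8}
$$

Let $\sigma$ be the maximum score averaged over segments. Since discards have price zero, the virtual run earns $T\sigma+\lambda^\top(Tb+\mathbb EW_T)$. Weak duality gives $\mathrm{OPT}(b)\le T(\sigma+\lambda^\top b)$. By (8), the virtual run loses at most a constant.

**The metered run.** Assume $T>10$, since the claim is otherwise trivial. Start from $y_0=T$ and iterate $y_{i+1}=1+2\log y_i$. Stop at the first $j$ with $j=k$ or $y_j\le10$. As in (6), $\sum_{i<j}1/y_i\le1/4$ and $y_j\le10\log^{(k)}T$. The fallback caps are $y_1/\theta,\dots,y_j/\theta$.

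Choose $K\ge1$ with $w_a/\theta\le Kb/2$ for all $a$. In round $t$, put $\tau=T-t+1$ and take the least $i\ge1$ with $Ky_i\le\tau$. Offer the virtual run's product with the smaller of its virtual cap and $y_i/\theta$, provided the envelope fits. Otherwise, or if there is no such $i$, make no offer. Maintain the virtual run by completing unobserved outcomes as in Section 3.2.

There are three sources of loss relative to the virtual run.

1. *The meter.* Actual consumption never exceeds virtual consumption, so remaining capacity is at least $\tau b-W_{t-1}$. The envelope is at most $\tau b/2$. By (8), the expected number of blocked offers is bounded by a constant.
2. *Truncation.* Index $i$ is used in at most $Ky_{i-1}$ rounds. Each loses at most $e^{1-y_i}=y_{i-1}^{-2}$ in expectation. The total is at most $K/4$.
3. *Final rounds.* At most $Ky_j\le10K\log^{(k)}T$ rounds have no eligible index.

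This proves the upper bound.

**Tightness.** The instance in Theorem 2(i) satisfies Assumption 1 with $b=w=\delta=1$ and $\lambda=\theta=1/2$. Its two rules are no offer and the infinite cap, with rates zero and two. They use no finite cap, and $\mathrm{OPT}(b)=T/2$. Theorem 2(i) therefore gives the matching lower bound. ∎
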